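\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}

\begin{document}

\title{Identifying the Carrier of a Specially Designed Exponential Family from Count Data Requires $2^p$ Cells per Individual}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specially designed exponential families (SEF) describe the expression distribution of each individual in a single-cell study as a polynomial exponential tilt of one shared carrier. The pooled density, which is currently used as the carrier, need not belong to the family that generated the data. We ask how many cells per individual are needed to recover the carrier when the tilts have degree $p$ and an unknown distribution. For counts, and for every grid of at least $p+2$ equally spaced bins, the answer is exactly $2^p$, although $p+1$ cells suffice for continuous measurements. We then determine what is lost with $m<2^p$ cells. Once $m$ exceeds an explicit cubic in $p$, the unidentified part of the log-carrier consists precisely of Fourier modes whose periods are certain prime powers. The modes of period $q=\ell^k$ become identified at $\ell^{(p+1)/\varphi(q)}$ cells, up to a factor polynomial in $p$, where $\varphi$ is Euler's function. For fixed $q$ we find the threshold up to a factor $1+o(1)$. When $m$ is superpolynomial and subexponential in $p$, the number of lost directions is asymptotic to $\frac12u^2\log u$, with $u=p/\log m$. The main tool is a theorem that lifts modular solutions of the Prouhet--Tarry--Escott equations to integer solutions with only $O(p^3)$ additional terms.
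\end{abstract}

\section{Introduction}

Population-scale single-cell studies observe many individuals and a sample of cells from each. \citet{ye2025} analyze such data with the specially designed exponential families (SEF) of \citet{efron1996}. The expression density of an individual is fitted by multiplying a shared carrier by the exponential of a polynomial of degree $p$. The carrier is estimated by pooling all cells, and the computation is carried out on a grid of equally spaced bins.

Pooling estimates the mean of the individual densities. This may be the wrong carrier even when every individual does follow a tilt of a common one. In the Poisson--Gamma model simulated by \citet{ye2025}, each individual is a linear tilt of $1/y!$. The pooled distribution is negative binomial, and none of its polynomial tilts is Poisson, so the individual fits stay misspecified however much data are collected. Those authors point out that their coefficients are adjustments to the pooled density, and should not be read as the parameters of an underlying family. This leaves open whether the underlying carrier can be learned. One cell per individual reveals only the pooled density. How many cells are enough?

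Existing answers to questions of this type concern other models. \citet{vandermeulen2019} show that $2k-1$ observations per group identify a mixture of $k$ arbitrary distributions. That gives no finite bound when individuals vary continuously. \citet{le2026} study identification of the mixing measure in infinite mixtures with a specified kernel, whereas here the kernel is the unknown. Conditioning on sufficient statistics removes individual parameters \citep{andersen1970}. For $p=1$ our model is a Rasch rating-scale model with identical items \citep{andrich1978}, and two observations suffice. For larger $p$, conditioning compares sets of counts that have the same first $p$ power sums. Finding such sets is the Prouhet--Tarry--Escott problem of number theory.

In this work, we show that the number of cells needed is exactly $2^p$, for every grid with at least $p+2$ points and for unbounded counts. Sets with equal power sums already exist with $O(p^2)$ elements, so one might expect a long grid to reduce the requirement to a polynomial in $p$. It does not, because all small solutions are blind to the same oscillations of the carrier. Our main results identify these oscillations and the number of cells at which each becomes visible.

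The lower bounds use a known argument: an integer polynomial with small coefficients and a zero of high order at $1$ must vanish at certain roots of unity \citep{boyd1997,borwein2000}. A related $2$-adic obstruction governs the Hilbert--Kamke problem \citep{arkhipov1984}. \citet{rees1990} and \citet{coppersmith2023} find primes modulo which the two sides of any solution of size $p+1$ must agree. The latter authors also construct solutions modulo other primes, without lifting them to the integers. Identification needs the converse of such results, namely small integer solutions whenever no congruence forbids them. We prove a lifting theorem of this kind, with an additive loss of $O(p^3)$ terms. To our knowledge, this theorem, the matching upper bounds it gives, and the identification results for $p\ge2$ are new.

\section{Specially Designed Exponential Family with an Unknown Carrier}

Fix $p\ge1$ and let $t(y)=(y,y^2,\ldots,y^p)$. The sample space is
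$$
\cY=\{y\in\bbZ:0\le y<K\},\qquad p+2\le K\le\infty .
$$
An SEF defined on the midpoints of $K$ equal bins reduces to this case by an affine change of variable. A carrier is any function $\mu:\cY\to(0,\infty)$. Its tilts are
$$
f_\beta(y)=\frac{\mu(y)\exp\{t(y)^\top\beta\}}{c_\mu(\beta)},\qquad
c_\mu(\beta)=\sum_{y\in\cY}\mu(y)\exp\{t(y)^\top\beta\}.
$$

\begin{ass}\label{ass:model}
The coefficients $\beta_1,\ldots,\beta_n$ of the $n$ individuals are independent draws from an unknown distribution $G$ on $\{\beta\in\bbR^p:c_\mu(\beta)<\infty\}$. Given the coefficients, all cells are independent, and the $m$ cells of individual $i$ have distribution $f_{\beta_i}$.
\end{ass}

Assumption~\ref{ass:model} is in force throughout. Write $\vy=(y_1,\ldots,y_m)$ and $S(\vy)=\sum_jt(y_j)$. The cells of one individual have the law
\begin{equation}\label{eqn:law}
P_{\mu,G}(\vy)=\Big\{\prod_{j=1}^m\mu(y_j)\Big\}L_\nu(S(\vy)),\qquad
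L_\nu(s)=\int e^{s^\top\beta}\,\nu(d\beta),\qquad \nu=c_\mu^{-m}G .
\end{equation}
Conversely, let $\nu$ be a positive measure for which $\{\prod_j\mu(y_j)\}L_\nu(S(\vy))$ has a finite positive sum $Z$ over $\cY^m$. Then $Z=\int c_\mu^m\,d\nu$, and the normalized expression is $P_{\mu,G}$ with $G=c_\mu^m\nu/Z$.

Let $\Pi_p$ be the space of real polynomials of degree at most $p$, viewed as functions on $\cY$. Two carriers generate the same family when their log-ratio lies in $\Pi_p$. We therefore say that \emph{$m$ cells identify the carrier} if
$$
P_{\mu,G}=P_{\mu',G'}\quad\Longrightarrow\quad\log(\mu'/\mu)\in\Pi_p .
$$

\section{Identification from Multiple Cells}

\subsection{Patterns with Equal Sufficient Statistics}

For $Q(x)=\sum_yQ_yx^y\in\bbZ[x]$, define the \emph{size} $|Q|=\frac12\sum_y|Q_y|$, and write $\langle Q,g\rangle=\sum_yQ_yg(y)$. We call $Q$ a \emph{relation} if $(x-1)^{p+1}$ divides $Q$. Equivalently, $\sum_yQ_yy^r=0$ for $0\le r\le p$. The relations of size at most $m$ and degree less than $K$ are thus exactly the polynomials
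\begin{equation}\label{eqn:pattern}
Q(x)=\sum_{j=1}^m(x^{a_j}-x^{b_j}),\qquad \va,\vb\in\cY^m,\quad S(\va)=S(\vb).
\end{equation}
Let $V_m(K)$ be the space of functions $g:\cY\to\bbR$ with $\langle Q,g\rangle=0$ for all these $Q$. In other words, $g\in V_m(K)$ if and only if $\sum_jg(y_j)$ is a function of $S(\vy)$. This space contains $\Pi_p$.

Conditional likelihood clearly carries no information in the directions $V_m(K)$. The next proposition shows that the distribution of $S$ cannot make up for this.

\begin{proposition}\label{prop:reduce}
The following statements hold.
\begin{enumerate}[(i)]
\item For each relation $Q$ as in \eqref{eqn:pattern}, the contrast $\langle Q,\log\mu\rangle$ is determined by $P_{\mu,G}$ and has a $\sqrt n$-consistent, asymptotically normal estimator. In particular, $P_{\mu,G}=P_{\mu',G'}$ implies $\log(\mu'/\mu)\in V_m(K)$.
\item For every bounded $g\in V_m(K)$, there are $\mu,G,G'$ with $P_{\mu,G}=P_{\mu e^g,G'}$.
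\item Let $K<\infty$, let $\mu$ be arbitrary, and let the support of $G$ have an interior point. For every sufficiently small $g\in V_m(K)$, there is $G'$ with $P_{\mu,G}=P_{\mu e^g,G'}$.
\item Let $K=\infty$, let $\mu$ be arbitrary, and let the support of $G$ have an interior point. For every bounded $g\in V_m(\infty)$, there are $G_n$ and $\epsilon_n\to0$ with $\sqrt n\,\epsilon_n\to\infty$ such that
$$
\big\|P_{\mu e^{\epsilon_ng},G_n}^{\otimes n}-P_{\mu,G}^{\otimes n}\big\|_{\mathrm{TV}}\to0 .
$$
\end{enumerate}
\end{proposition}

Part (iv) applies, for example, to the Poisson carrier. It rules out locally uniform $\sqrt n$-consistent estimation in the direction $g$, even if the tails of that particular carrier happen to identify it. \citet{chamberlain2010} found a similar distinction between bounded and unbounded support in binary panel models.

\subsection{The Number of Cells Required}

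\begin{theorem}[Exact threshold]\label{thm:main}
For every $p\ge1$ and $p+2\le K\le\infty$, $m$ cells identify the carrier if and only if $m\ge2^p$. If $m\ge2^p$, every difference of order $p+1$ of $\log\mu$ can be estimated at rate $n^{-1/2}$. If $m<2^p$, then $V_m(K)$ contains the function $(-1)^y$.
\end{theorem}

The mechanism is visible for $p=2$. The number of odd counts is congruent to $\sum_jy_j^2$ modulo $4$, so with three cells the sufficient statistic determines it. A preference of the carrier for even counts can then be absorbed into $G$. By Proposition~\ref{prop:reduce}(ii), a preference of any strength can be hidden in this way. Continuous data have no such obstruction.

\begin{proposition}\label{prop:cont}
Replace $\cY$ by $[0,1]$ with Lebesgue measure, and let the carriers be positive and continuous. Then $p+1$ cells identify the carrier.
\end{proposition}

\begin{rem}[Square-root transformation]
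\citet{ye2025} transform counts by $z=\sqrt{y+1/2}$. If the SEF is imposed on equal bins of $z$, Theorem~\ref{thm:main} applies. If it is imposed on the exact values of $z$, with $p+2\le K<\infty$, then no finite number of cells identifies the carrier. To see this, take a prime $\ell$ with $K<\ell<2K$. Among the numbers $2y+1$ with $y\in\cY$, only $\ell$ itself is divisible by $\ell$. Square roots of distinct squarefree integers are linearly independent over the rationals, so $\sum_jz_j$ determines the number of cells with $2y+1=\ell$. The indicator of this value has at least $p+1$ zeros, and hence is not a polynomial in $z$ of degree at most $p$. The proof of Proposition~\ref{prop:reduce}(iii), which is valid on any finite sample space, now applies to this indicator.
\end{rem}

\section{Identification Below the Threshold}

\subsection{The Unidentified Directions}

For $q\ge2$, let $\zeta_q=e^{2\pi i/q}$, and let $\Phi_q$ be its minimal polynomial, of degree $\varphi(q)$. The Fourier modes of exact period $q$ span the $\varphi(q)$-dimensional space
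$$
\mathcal E_q=\mathrm{span}\{\cos(2\pi ay/q),\ \sin(2\pi ay/q):\gcd(a,q)=1\}.
$$
A relation annihilates $\mathcal E_q$ exactly when $Q(\zeta_q)=0$. Define
$$
m_q=\min\{|Q|:Q\text{ is a relation and }Q(\zeta_q)\ne0\},\qquad
B_p=\frac{p(p-1)(p-2)}3+2p .
$$
For prime $q$, the number $m_q$ is the least size of a Prouhet--Tarry--Escott solution of degree $p$ whose two sides differ as multisets modulo $q$. The proof of Theorem~\ref{thm:main} shows that $m_2=2^p$.

\begin{theorem}[Structure of the unidentified space]\label{thm:structure}
Let $m\ge B_p+2$. The set $\{q\ge2:m_q>m\}$ is finite and consists of prime powers, and
$$
V_m(\infty)=\Pi_p\oplus\bigoplus_{q:\,m_q>m}\mathcal E_q .
$$
For all sufficiently large finite $K$, depending on $p$ and $m$, the space $V_m(K)$ consists of the restrictions of these functions to $\cY$.
\end{theorem}

It remains to find the thresholds $m_q$. Their definition is a minimum over polynomials of unbounded degree. The next theorem reduces it to a finite problem. For $N\ge2$, let $J_N$ be the ideal of $\bbZ[x]$ generated by $(x-1)^{p+1}$ and $x^N-1$. Its elements are the polynomials that agree with some relation, possibly a very large one, after exponents are reduced modulo $N$.

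\begin{theorem}[Lifting]\label{thm:lift}
Let $N>2p$ be a prime power. For every $R\in J_N$ there is a relation $Q$ with
$$
Q\equiv R\pmod{x^N-1},\qquad |Q|\le|R|+B_p+p+1 .
$$
\end{theorem}

The additive cost depends on neither $N$ nor $R$.

\subsection{Asymptotic Properties}

For a power $q$ of a prime $\ell$, put
$$
\kappa_q=\ell^{(p+1)/\varphi(q)},\qquad
\lambda_q=\min\{|R|:R\in J_q,\ R(\zeta_q)\ne0\}.
$$
Reduction modulo $x^q-1$ does not increase size. Hence $\lambda_q$ is a minimum over a lattice in $\bbZ^q$.

\begin{theorem}[Threshold for each period]\label{thm:threshold}
For every $p\ge1$ and every power $q$ of a prime $\ell$,
$$
\frac{\kappa_q}2\le\lambda_q\le m_q\le
\min\Big\{16p^2\kappa_q,\ \lambda_q+2\ell^3p^2\kappa_q^{1/\ell}\Big\}+B_p+p+1 .
$$
In particular, $m_q/\lambda_q\to1$ as $p\to\infty$ with $q$ fixed. Moreover, $\lambda_\ell=\ell^{p/(\ell-1)}$ when $\ell-1$ divides $p$, and $\lambda_3=2\cdot3^{(p-1)/2}$ when $p$ is odd.
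\end{theorem}

For large $p$, the last periods to be identified are therefore $4$, $5$, $3$ and $2$, in that order. Up to polynomial factors, they need $2^{p/2}$, $5^{p/4}$, $3^{p/2}$ and $2^p$ cells. Period $6$ needs at most $B_p+2$.

\begin{corollary}[Number of lost directions]\label{cor:dim}
Let $d(p,m)=\dim V_m(\infty)-(p+1)$.
\begin{enumerate}[(i)]
\item Fix $\epsilon>0$. For all large $p$, if $(1+\epsilon)\lambda_3\le m<2^p$, then $d(p,m)=1$.
\item If $p\to\infty$, $\log m/\log p\to\infty$ and $u=p/\log m\to\infty$, then
$$
d(p,m)=\Big(\frac12+o(1)\Big)u^2\log u .
$$
\end{enumerate}
\end{corollary}

\begin{rem}
For $m<B_p+2$, the right-hand side in Theorem~\ref{thm:structure} is still contained in $V_m(\infty)$, but we do not prove equality for general $p$. A description for every $m$ would decide whether nonzero relations of size $p+1$ exist. This is the ideal Prouhet--Tarry--Escott problem; see \citet{coppersmith2023}.
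\end{rem}

\section{Application to Quadratic and Cubic Tilts}

\citet{ye2025} recommend starting with $p=2$ or $p=3$. In these cases we can describe $V_m(K)$ for every $m$ and $K$. If $m\le p$, Newton's identities show that $S(\vy)$ determines $\vy$ up to order, so $V_m(K)$ contains every function. Table~\ref{tab:small} gives the remaining cases.

\begin{table}[h]
\centering
\caption{Unidentified directions for quadratic and cubic tilts. The space $V_m(K)$ is spanned by $\Pi_p$ and the spaces in the last column.}
\label{tab:small}
\medskip
\small
\begin{tabular}{cclll}
\toprule
$p$&$m$&Generating relation&Patterns with equal $S$&Lost\\
\midrule
2&3&$(x-1)^3\Phi_2$&$(0,3,3)$, $(1,1,4)$&$\mathcal E_2$\\
2&$\ge4$&$(x-1)^3$&$(0,2,2,2)$, $(1,1,1,3)$&none\\
3&4, 5&$(x-1)^4\Phi_2\Phi_3$&$(0,3,4,7)$, $(1,1,6,6)$&$\mathcal E_2,\mathcal E_3$\\
3&6, 7&$(x-1)^4\Phi_2$&$(0,2,2,3,3,5)$, $(1,1,1,4,4,4)$&$\mathcal E_2$\\
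3&$\ge8$&$(x-1)^4$&$(0,2,2,2,2,2,2,4)$, $(1,1,1,1,3,3,3,3)$&none\\
\bottomrule
\end{tabular}
\end{table}

In each row, the patterns show that the displayed relation has size at most $m$. Every relation of size at most $m$ is a multiple of it, because $m_2=2^p$ and, for $p=3$, $m_3\ge\lambda_3=6$. Thus $V_m(K)$ is the solution space of the linear recurrence that has this relation as its characteristic polynomial. This gives the last column.

\section{Conclusion}

The shared carrier of a degree-$p$ SEF can be recovered from count data, with no assumption on the distribution of the individual tilts, exactly when each individual contributes at least $2^p$ cells. Four cells suffice for quadratic tilts and eight for cubic tilts. For these degrees the carrier is therefore identified even for rare cell types, far below the cutoff of 100 cells used by \citet{ye2025}. For larger degrees, the information lost between $B_p+2$ and $2^p$ cells lies in finitely many oscillations of prime-power period.

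Several questions remain. Our results concern identification and the rate in $n$, and do not give finite-sample precision, which can be poor when the informative patterns are rare. For a given $G$ the ambiguity may be small, and smoothness assumptions on the log-carrier may restrict it further. The lifted relations can also have very large degree, so it would be useful to know how many bins Theorem~\ref{thm:structure} needs.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{SUPPLEMENTARY MATERIALS}

The following sections contain the proofs.

\section{Proofs of Propositions~\ref{prop:reduce} and~\ref{prop:cont} and Theorem~\ref{thm:main}}

\begin{proof}[Proof of Proposition~\ref{prop:reduce}]
(i) Let $Q\ne0$, and take $\va,\vb$ as in \eqref{eqn:pattern}. By \eqref{eqn:law}, both patterns have positive probability under $P=P_{\mu,G}$, and $\langle Q,\log\mu\rangle=\log\{P(\va)/P(\vb)\}$. Replace the two probabilities by their frequencies among the $n$ individuals. By the delta method, the resulting estimator is asymptotically normal with variance $\{1/P(\va)+1/P(\vb)\}/n$.

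In the remaining parts, write $\sum_jg(y_j)=\bar g(S(\vy))$. The function $\bar g$ is bounded.

(ii) Define $\chi$ on $\bbZ^p$ by $\chi=e^{-\bar g}$ on $S(\cY^m)$ and $\chi=1$ elsewhere. It is bounded above and away from zero. On $\ell^\infty(\bbZ^p)$, consider the operator
$$
(\mathcal T_\tau b)(s)=\sum_{k\in\bbZ^p}e^{-\tau\|s-k\|^2}b(k).
$$
We have $\|\mathcal T_\tau-I\|\le\sum_{k\ne0}e^{-\tau\|k\|^2}\to0$ as $\tau\to\infty$. So for large $\tau$ the operator is invertible, and both $b=\mathcal T_\tau^{-1}1$ and $b'=\mathcal T_\tau^{-1}\chi$ are positive. Put $\nu=\sum_kb(k)e^{-\tau\|k\|^2}\delta_{2\tau k}$, and define $\nu'$ in the same way from $b'$. Completing the square gives, for $s\in\bbZ^p$,
$$
L_\nu(s)=e^{\tau\|s\|^2},\qquad L_{\nu'}(s)=e^{\tau\|s\|^2}\chi(s).
$$
The pairs $(\mu,\nu)$ and $(\mu e^g,\nu')$ therefore give the same expression in \eqref{eqn:law}. Take $\mu(y)=\exp\{-m\tau\|t(y)\|^2-y\}$. Since $\|S(\vy)\|^2\le m\sum_j\|t(y_j)\|^2$, this expression is summable. Normalizing it proves (ii).

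For (iii) and (iv) we use the completeness argument that is standard for mixtures of exponential families \citep[Chapter 25]{vaart1998}. Let $\nu=c_\mu^{-m}G$. For bounded measurable $h$, define
$$
(\mathcal Ah)(s)=\Expect\{h(\beta)\mid S=s\}=L_{h\nu}(s)/L_\nu(s).
$$
We claim that the range of $\mathcal A$ is dense in $L^2$ of the law of $S$. Suppose that $z$ is orthogonal to the range. Then $\Expect\{z(S)\mid\beta\}=0$ almost surely. Put $w(s)=\sum_{S(\vy)=s}\prod_j\mu(y_j)>0$ for $s\in S(\cY^m)$. For $G$-almost every $\beta$, the series $\sum_sz(s)w(s)e^{s^\top\beta}$ converges absolutely to zero. These $\beta$ are dense in an open ball. The set of absolute convergence is convex, so it contains the ball, and by continuity the series vanishes on the ball. Uniqueness of Laplace transforms gives $z=0$.

(iii) Here $L^2$ is finite-dimensional. Hence $\mathcal A$ is onto and has a linear right inverse that is bounded in the supremum norm. For small $g$, choose $h$ with $\mathcal Ah=e^{-\bar g}-1$ and $\|h\|_\infty<1$. Then $\nu'=(1+h)\nu$ is positive, and $L_{\nu'}=e^{-\bar g}L_\nu$ on $S(\cY^m)$, as required.

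(iv) For an integer $k\ge1$, choose a bounded $h$ with $\|\bar g+\mathcal Ah\|_2\le k^{-2}$. For small $\epsilon$, the pair $(\mu e^{\epsilon g},(1+\epsilon h)\nu)$ defines a law in the model. Its likelihood ratio to $P_{\mu,G}$ is proportional to
$$
e^{\epsilon\bar g}(1+\epsilon\mathcal Ah)=1+\epsilon(\bar g+\mathcal Ah)+O(\epsilon^2),
$$
where the remainder is uniform in $s$. Its $\chi^2$-divergence from $P_{\mu,G}$ is therefore at most $2k^{-4}\epsilon^2$ for small $\epsilon$. Take $\epsilon=k/\sqrt n$. For all $n$ beyond some $n_k$, the divergence between the $n$-fold products is at most $\exp(2k^{-2})-1$. Now let $k=k_n\to\infty$ slowly enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The relation $x^k(x-1)^{p+1}$ has size $2^p$, and its pairing with $\log\mu$ is the difference of order $p+1$ at $k$. These differences determine $\log\mu$ modulo $\Pi_p$. Proposition~\ref{prop:reduce}(i) gives the claims for $m\ge2^p$.

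Let $m<2^p$, and let $Q$ be a relation of size at most $m$. Then $Q=(x-1)^{p+1}A$ with $A\in\bbZ[x]$, so $2^{p+1}$ divides $Q(-1)$. Since $|Q(-1)|\le2m<2^{p+1}$, we get $Q(-1)=0$. Thus $(-1)^y\in V_m(K)$. This function is not in $\Pi_p$, because $K\ge p+2$ and its differences of order $p+1$ are nonzero. Proposition~\ref{prop:reduce}(ii) shows that the carrier is not identified.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cont}]
Let $m=p+1$, suppose that $P_{\mu,G}=P_{\mu',G'}$, and put $g=\log(\mu'/\mu)$. Let $U$ be the set of points of $(0,1)^m$ with distinct coordinates. By the Vandermonde determinant, $S$ has rank $p$ on $U$, so $S(U)$ is open. The transforms $L_\nu$ and $L_{\nu'}$ are finite on a dense subset of $S(U)$. By convexity they are finite, and hence smooth, on all of $S(U)$. With $H=\log(L_\nu/L_{\nu'})$, the identity $\sum_jg(y_j)=H(S(\vy))$ holds almost everywhere on $U$, and so everywhere on $U$ by continuity. It follows that $g$ is smooth on $(0,1)$ and that
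$$
g'(y_j)=\sum_{r=1}^pr\,y_j^{r-1}\,\partial_rH(S(\vy)),\qquad j=1,\ldots,p+1 .
$$
At any $p+1$ distinct points, $g'$ thus agrees with a polynomial of degree at most $p-1$. Fixing $p$ of the points fixes the polynomial. Hence $g\in\Pi_p$.
\end{proof}

\section{A Correction Lemma}

In this section negative exponents are allowed. For $Q\in\bbZ[x,x^{-1}]$, define $|Q|$ as before, and let $\sigma_r(Q)=\sum_yQ_yy^r$, so that $\sigma_0(Q)=Q(1)$. If $\sigma_0(Q)=\cdots=\sigma_p(Q)=0$, then $x^jQ$ is a relation for all large $j$. We use the following published result.

\begin{lemma}[{\citealp[Section 13]{wooley2019}}]\label{lem:wooley}
For each $k\ge1$, there are two lists of $s\le k(k+1)/2+1$ positive integers whose power sums agree in degrees $1,\ldots,k$ and differ in degree $k+1$.
\end{lemma}

Thus there is $H_k\in\bbZ[x]$ with $|H_k|\le k(k+1)/2+1$ that vanishes at $1$ to order exactly $k+1$. The polynomials $H_0=x-1$ and $H_{-1}=1$ have the same two properties. The next proof takes differences of translates of $H_k$, a device familiar from the easier Waring problem \citep{wright1934}.

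\begin{lemma}\label{lem:correct}
There is a positive integer $M_0$, depending only on $p$, with the following property. Let $q\ge1$, and let $R\in\bbZ[x]$ satisfy $R(1)=0$ and $q^pM_0\mid\sigma_r(R)$ for $1\le r\le p$. Then there is $C\in\bbZ[x,x^{-1}]$ with $C(1)=0$, $|C|\le B_p$ and
$$
\sigma_r\big(R(x)+C(x^q)\big)=0,\qquad 0\le r\le p .
$$
Consequently there is a relation $Q\equiv R\pmod{x^q-1}$ with $|Q|\le|R|+B_p$.
\end{lemma}

\begin{proof}
For $1\le r\le p$ and $z\in\bbZ$, let $C_{r,z}=(x^z-1)H_{r-2}$. Its size is at most $(r-1)(r-2)+2$, and
$$
\sigma_j(C_{r,z})=\sum_{i<j}\binom ji z^{j-i}\sigma_i(H_{r-2}).
$$
This is divisible by $z$ for every $j$. It is zero for $j<r$, and it equals $\gamma_rz$ for $j=r$, where $\gamma_r=r\sigma_{r-1}(H_{r-2})\ne0$. Set $M_0=|\gamma_1\cdots\gamma_p|$ and $\sigma=(\sigma_1,\ldots,\sigma_p)$.

Suppose that $v\in\gamma_r\cdots\gamma_p\bbZ^p$ has its first $r-1$ coordinates equal to zero. Then $z=v_r/\gamma_r$ is a multiple of $\gamma_{r+1}\cdots\gamma_p$. So $v-\sigma(C_{r,z})$ lies in $\gamma_{r+1}\cdots\gamma_p\bbZ^p$ and has its first $r$ coordinates equal to zero. Applying this step for $r=1,\ldots,p$ writes every $v\in M_0\bbZ^p$ as $\sigma(C)$, where $C=\sum_rC_{r,z_r}$. Here $C(1)=0$ and
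$$
|C|\le\sum_{r=1}^p\{(r-1)(r-2)+2\}=B_p .
$$
Take $v_r=-\sigma_r(R)/q^r\in M_0\bbZ$. Since $\sigma_r(C(x^q))=q^r\sigma_r(C)$, the first claim follows. For the second, multiply $R(x)+C(x^q)$ by a large power of $x^q$, and use $C(1)=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:structure}}

Let $\mathcal R_m$ be the set of relations of size at most $m$. It contains $H_p$, because
$$
B_p+2-\{p(p+1)/2+1\}=p(2p^2-9p+13)/6+1>0 .
$$
Let $D\in\mathbb Q[x]$ be the monic greatest common divisor of $\mathcal R_m$. The set $\mathcal R_m$ is closed under multiplication by $x$, so its real span is the ideal $D\,\bbR[x]$. Hence $V_m(\infty)$ is the solution space of the recurrence
\begin{equation}\label{eqn:rec}
\langle x^jD,g\rangle=0,\qquad j\ge0 .
\end{equation}
We find $D$ in three steps.

\emph{Step 1: every root is a root of unity.} Dividing a relation by its lowest power of $x$ preserves its size, so $D(0)\ne0$. If $Q\in\mathcal R_m$, then $Q(x^d)\in\mathcal R_m$ for every $d\ge1$. All positive powers of a root of $D$ are therefore roots of $D$, and there are only finitely many roots. Since $H_p\in\mathcal R_m$, the root $1$ has multiplicity exactly $p+1$.

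Now fix $q\ge2$, and put $M=q^pM_0$.

\emph{Step 2: $\zeta_q$ is not a multiple root.} The polynomial $R=x^{M+1}-x$ has $\sigma_r(R)=(M+1)^r-1$, which is divisible by $M$. Let $Q=R(x)+C(x^q)$, with $C$ from Lemma~\ref{lem:correct}. Then $|Q|\le B_p+1$ and $Q(\zeta_q)=0$. Also $0=\sigma_1(Q)=M+q\sigma_1(C)$, so
$$
\zeta_qQ'(\zeta_q)=M\zeta_q+q\sigma_1(C)=M(\zeta_q-1)\ne0 .
$$
For large $j$, the polynomial $x^jQ$ is thus an element of $\mathcal R_m$ with a simple zero at $\zeta_q$.

\emph{Step 3: $\zeta_q$ is not a root unless $q$ is a prime power.} Suppose that $q$ has distinct prime factors $\ell_1$ and $\ell_2$. Write $M=M_1M_2$ with $M_1,M_2$ coprime and $\ell_i\mid M_i$. Choose positive integers $w_1,w_2$ with $w_i\equiv1\pmod{M_i}$ and $w_i\equiv0\pmod{M_{3-i}}$, and let $R=(x^{w_1}-1)(x^{w_2}-1)$. For $r\ge1$,
$$
\sigma_r(R)=(w_1+w_2)^r-w_1^r-w_2^r
$$
is divisible by $w_1w_2$, and hence by $M$. Since $\ell_i\nmid w_i$, neither exponent is a multiple of $q$, so $R(\zeta_q)\ne0$. Lemma~\ref{lem:correct} gives $m_q\le B_p+2\le m$.

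By definition, $\Phi_q$ divides $D$ if and only if $m_q>m$. The three steps show that
$$
D=(x-1)^{p+1}\prod_{q:\,m_q>m}\Phi_q ,
$$
where the product is finite and runs over prime powers. Solving \eqref{eqn:rec} gives the formula for $V_m(\infty)$.

Finally, let $K$ be finite. By polynomial division, each real multiple of $D$ of degree less than $K$ has the form $AH_p+F$, where $\deg(AH_p)<K$, $D\mid F$ and $\deg F<\deg H_p$. All such $F$ lie in the span of a fixed finite subset of $\mathcal R_m$. Suppose that $K$ exceeds $\deg H_p$ and the degrees in this subset. Then the elements of $\mathcal R_m$ of degree less than $K$ span all multiples of $D$ of degree less than $K$. So $V_m(K)$ is the solution space of \eqref{eqn:rec} for $0\le j<K-\deg D$, and the recurrence extends each solution to all nonnegative integers. \qed

\section{Proof of Theorem~\ref{thm:lift}}

Let $N$ be a power of the prime $\ell$, and write $N^pM_0=\ell^eM'$ with $\ell\nmid M'$. We first make the moments of $R$ divisible by $\ell^e$, and then by $M'$, without changing $R$ modulo $x^N-1$.

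Work in the ring $\Lambda=\bbZ[x]/((x-1)^{p+1})$, which has the $\bbZ$-basis $1,x,\ldots,x^p$. The maps $\sigma_0,\ldots,\sigma_p$ are well-defined additive maps from $\Lambda$ to $\bbZ$. In $\Lambda$, put
$$
\omega=x^N-1=\sum_{j=1}^p\binom Nj(x-1)^j .
$$
Since $R\in J_N$, we have $R=-\omega F$ for some $F\in\Lambda$.

\emph{Step 1: powers of $1+\omega$.} Let $1\le j\le p$. The identity $j\binom Nj=N\binom{N-1}{j-1}$ shows that $\binom Nj$ is divisible by $N/\gcd(N,j)$. This is a power of $\ell$ larger than $2$, because $N>2p$. Hence $\omega\in\ell\Lambda$, and $\omega\in4\Lambda$ if $\ell=2$. For $v\in\omega\Lambda$ and integers $d\ge0$, the binomial theorem now gives
$$
(1+v)^\ell\equiv1+\ell v\pmod{\ell^2v\Lambda},\qquad
(1+v)^d\equiv1+dv\pmod{\ell v\Lambda}.
$$
Applying the first congruence $i$ times and then the second, we obtain
\begin{equation}\label{eqn:hensel}
x^{N\ell^id}\equiv1+\ell^id\,\omega\pmod{\ell^{i+1}\omega\Lambda},\qquad i,d\ge0 .
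\end{equation}

\emph{Step 2: divisibility by $\ell^e$.} For nonnegative integers $c=(c_0,\ldots,c_p)$, let
$$
U_c=\sum_{a=0}^px^a(x^{Nc_a}-1).
$$
We claim that for each $i\ge0$ there is $c$ with $U_c\equiv\omega F\pmod{\ell^i\omega\Lambda}$. For $i=0$, take $c=0$. Given a solution for $i$, write $\omega F-U_c=\ell^i\omega\sum_{a=0}^pd_ax^a$ with $d_a\in\bbZ$. Replace $c_a$ by $c_a+\ell^i\bar d_a$, where $\bar d_a$ is the least nonnegative residue of $d_a$ modulo $\ell$. By \eqref{eqn:hensel} and $x^{Nc_a}\equiv1\pmod{\ell\Lambda}$, this changes $U_c$ by
$$
\sum_{a=0}^px^{a+Nc_a}\big(x^{N\ell^i\bar d_a}-1\big)\equiv\ell^i\omega\sum_{a=0}^pd_ax^a\pmod{\ell^{i+1}\omega\Lambda}.
$$
This proves the claim. Take $i=e$, and form the polynomial $R_1=R+U_c\in\bbZ[x]$. Its image lies in $\ell^e\Lambda$, so $\ell^e\mid\sigma_r(R_1)$ for $1\le r\le p$. Also $R_1\equiv R\pmod{x^N-1}$ and $|R_1|\le|R|+p+1$.

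\emph{Step 3: divisibility by $M'$.} Choose a positive integer $w$ with $w\equiv1\pmod N$ and $M'\mid w$, and put $R_2(x)=R_1(x^w)$. Then $|R_2|=|R_1|$, $R_2\equiv R\pmod{x^N-1}$ and $R_2(1)=0$. For $1\le r\le p$, the moment $\sigma_r(R_2)=w^r\sigma_r(R_1)$ is divisible by $\ell^eM'=N^pM_0$. Lemma~\ref{lem:correct} with $q=N$ completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:threshold} and Corollary~\ref{cor:dim}}

We use two standard facts about a power $d>1$ of a prime $\ell$. First, $\Phi_d(1)=\ell$. Second, $\ell$ is a unit multiple of $(\zeta_d-1)^{\varphi(d)}$ in $\bbZ[\zeta_d]$.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Lower bounds.} Every relation belongs to $J_q$, so $m_q\ge\lambda_q$. The bound on $\lambda_q$ is the norm argument of \citet{boyd1997}. If $R\in J_q$ and $R(\zeta_q)\ne0$, then $R(\zeta_q)$ is a nonzero multiple of $(\zeta_q-1)^{p+1}$ in $\bbZ[\zeta_q]$. Its norm therefore has absolute value at least $\ell^{p+1}$. Each of its $\varphi(q)$ conjugates has modulus at most $2|R|$, so $2|R|\ge\kappa_q$.

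For the upper bounds, let $N$ be the least power of $\ell$ with $N\ge q$ and $N>2p$. If $q>2p$, then $N=q$. Otherwise $N\le2p\ell$. By Theorem~\ref{thm:lift}, each $R\in J_N$ with $R(\zeta_q)\ne0$ gives $m_q\le|R|+B_p+p+1$. It remains to construct such $R$.

For $d>1$ dividing $N$, let $e_d=\lceil(p+1)/\varphi(d)\rceil$. Then $\ell^{e_d}$ lies in the ideal generated by $(x-1)^{p+1}$ and $\Phi_d$. Consequently
\begin{equation}\label{eqn:W}
W_d:=\ell^{e_d}\,\frac{x^N-1}{\Phi_d(x)}=\ell^{e_d}(x^{d/\ell}-1)(1+x^d+\cdots+x^{N-d})\in J_N .
\end{equation}

\emph{First upper bound.} We have $W_q(\zeta_q)\ne0$ and $|W_q|\le(\ell N/q)\kappa_q$. If $q\le2p$, then $\ell N/q\le N\le4p^2$. If $2p<q\le16p^2$, then $\ell N/q=\ell\le16p^2$. In both cases, take $R=W_q$.

Suppose that $q>16p^2$, so that $N=q$. Put $T=x-1$. In $\bbZ[x]/(x^q-1)$ we have $qT\in(T^2)$. Each quotient $(T^j)/(T^{j+1})$ with $j\ge1$ is therefore cyclic of order dividing $q$. It follows that $J_q$ has index at most $q^p$ in $T\bbZ[x]$. The number of subsets $I\subset\{0,\ldots,\varphi(q)-1\}$ with $2p$ elements is
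$$
\binom{\varphi(q)}{2p}\ge\Big(\frac q{4p}\Big)^{2p}>q^p .
$$
So two of the polynomials $\sum_{a\in I}(x^a-1)$ are congruent modulo $J_q$. Their difference $R\in J_q$ is nonzero and has degree less than $\varphi(q)$, which gives $R(\zeta_q)\ne0$. Its size is at most $2p\le16p^2\kappa_q$.

\emph{Second upper bound.} Let $R_0\in J_q$ attain $\lambda_q$. If $N=q$, take $R=R_0$. Otherwise put $n_0=N\ell^{e_{\ell q}}$. Differentiating $x^N-1=\prod_{d\mid N}\Phi_d$, where $\Phi_1=x-1$, gives
$$
Nx^{N-1}=\sum_{d\mid N}\Phi_d'(x)\,\frac{x^N-1}{\Phi_d(x)} .
$$
Multiply both sides by $\ell^{e_{\ell q}}x(x^q-1)$. The terms with $d\mid q$ become multiples of $x^N-1$. The other terms become multiples of the polynomials $W_d$ in \eqref{eqn:W}, because $e_d\le e_{\ell q}$. Hence $n_0(x^q-1)\in J_N$.

Since $R_0\in J_q$, there is $F\in\bbZ[x]$ with $R=R_0+(x^q-1)F\in J_N$. This membership is preserved when $F$ is reduced modulo $x^N-1$ and modulo $n_0$. We may thus assume that $F$ has at most $N$ nonzero coefficients, each of absolute value at most $n_0/2$. We have $R(\zeta_q)=R_0(\zeta_q)\ne0$. Since $\varphi(\ell q)=\ell\varphi(q)$ and $N\le2p\ell$,
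$$
|R|\le\lambda_q+\tfrac12Nn_0\le\lambda_q+\tfrac12N^2\ell\,\kappa_q^{1/\ell}\le\lambda_q+2\ell^3p^2\kappa_q^{1/\ell}.
$$
For fixed $q$, the quantity $\kappa_q$ grows exponentially in $p$, and $\lambda_q\ge\kappa_q/2$. Hence $m_q/\lambda_q\to1$.

\emph{Explicit values.} Evaluation at $\zeta_\ell$ is injective on the ideal $(x-1)$ of $\bbZ[x]/(x^\ell-1)$. Write $p=a(\ell-1)+b$ with $0\le b<\ell-1$. The ideals generated by $(x-1)^{p+1}$ and by $\ell^a(x-1)^{b+1}$ have the same image under evaluation, so they are equal. Thus $\lambda_\ell$ is $\ell^a$ times the least size of a nonzero element of the ideal generated by $(x-1)^{b+1}$. For $b=0$, that size is $1$. For $\ell=3$ and $b=1$, it is $2$. Indeed, $(x-1)^2$ has size $2$, while a nonzero element $x^i-x^j$ has norm $3$ at $\zeta_3$, which is not divisible by the norm $9$ of $(\zeta_3-1)^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
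In both parts, $m\ge2(B_p+p+1)$ for large $p$. Theorem~\ref{thm:structure} then gives $d(p,m)=\sum_{q:\,m_q>m}\varphi(q)$, a sum over prime powers.

(i) Every prime power $q\ge4$ has $\kappa_q\le5^{(p+1)/4}$. Since $5^{1/4}<3^{1/2}$, Theorem~\ref{thm:threshold} gives $m_q=o(\lambda_3)$ uniformly over these $q$. It also gives $m_3\le(1+\epsilon)\lambda_3$ for large $p$. Only $q=2$ remains.

(ii) By Theorem~\ref{thm:threshold}, $\kappa_q>2m$ implies $m_q>m$, which in turn implies $\kappa_q>m/(32p^2)$. Take logarithms and use $\log p=o(\log m)$. The set $\{q:m_q>m\}$ then lies between two sets of the form
$$
\{q=\ell^k:\varphi(q)/\log\ell\le(1+o(1))u\},
$$
where the $o(1)$ terms do not depend on $q$. The primes in such a set are those up to some $X=(1+o(1))u\log u$. By the prime number theorem, they contribute
$$
\sum_{\ell\le X}(\ell-1)\sim\frac{X^2}{2\log X}\sim\frac12u^2\log u .
$$
A higher prime power in the set satisfies $q\le2\varphi(q)\le3u\log q$, so $q=O(X)$. There are $O(X^{1/2})$ such powers. They contribute $O(X^{3/2})=o(u^2\log u)$.
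\end{proof}

\end{document}
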